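# The Anisotropy of Gradient Noise Governs How Far Stagewise Training Can Climb

Claude

*Autonomous unpublished manuscript*

## Abstract

Stagewise training runs SGD with a constant step size, lowers the step size, and restarts. For one-point weakly quasi-convex objectives with quadratic growth, its fast rate is known when each stage returns a random iterate. Practitioners keep the last iterate, whose loss may have risen during the stage. *How far can the loss rise, and which property of the noise decides this?* We prove a descent inequality for arbitrary smooth non-convex losses. In its leading term, the variance of the gradient noise is replaced by the squared Wasserstein distance of the noise from an isotropic Gaussian. The isotropic part costs only a logarithm of the stage length. It follows that, for large $T$, the last iterate of stagewise training has error $O\big((\log\kappa+\delta\sqrt\kappa)\,\sigma^2/(\mu T)\big)$. Here $\kappa$ is the condition number and $\delta\in[0,1]$ is the relative Bures distance of the gradient covariance from a multiple of the identity. We prove a matching lower bound for every noise distribution of sufficiently large effective rank, in a dimension that does not grow with $T$. The hard objective is a heat engine that runs between the noisy and the quiet directions.

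## 1. Introduction

We study the problem
$$\min_{w\in\mathbb R^d}F(w):=\mathrm E_{z\sim P}[f(w,z)],$$
where the loss $f(\cdot,z)$ is smooth and possibly non-convex. Stochastic gradient descent (SGD) draws independent examples $z_t\sim P$ and iterates
$$w_{t+1}=w_t-\eta\nabla f(w_t,z_t).\tag{1}$$
If $P$ is uniform on a training set, $F$ is the training error. If $P$ is the data distribution and each example is used once, $F$ is the testing error.

Yuan, Yan, Jin and Yang (2019) analyzed a stagewise scheme, START, that halves $\eta$ and doubles the number of iterations at every stage. Their experiments on deep networks support one-point weak quasi-convexity together with quadratic growth of modulus $\mu$. Under these conditions they prove an error of $O(1/(\mu T))$ after $T$ iterations. The Polyak–Łojasiewicz (PL) analysis of SGD gives only $O(L/(\mu^2T))$, where $L$ is the smoothness constant.

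That theorem returns a *random* iterate of each stage. The common form of stagewise SGD, called V1 in their experiments, returns the *last* one. Passing from one to the other requires a bound on how much the expected loss can increase within a stage. Without convexity, the usual tool is the descent lemma (see Ghadimi and Lan, 2013). For noise variance $\sigma^2$ it gives
$$\mathrm E F(w_N)-F(w_0)\le \tfrac12L\eta^2\sigma^2N.\tag{2}$$
This allows the noise to push the loss upward at a constant rate indefinitely. We ask which noise distributions can actually do so.

### 1.1 Our Contributions

The answer is that only the anisotropic part of the noise can. Let $\kappa=L/\mu$, let $\Sigma$ be the covariance of the stochastic gradient at the minimizer, and let
$$\delta^2=1-\frac{(\operatorname{tr}\Sigma^{1/2})^2}{d\operatorname{tr}\Sigma}.$$

- **A descent inequality (Theorem 1).** For every smooth loss, $\sigma^2$ in (2) can be replaced by the squared Wasserstein distance between the noise and an isotropic Gaussian. The price is a term $\eta\sigma^2\log(2+L\eta N)$ and a term of higher order in $\eta$. The noise may be non-Gaussian and may depend on $w$. No convexity, mixing or functional inequality is assumed, and the constant is independent of $d$.
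- **The last iterate of START (Theorem 2).** Its error exceeds the random-iterate bound by a factor $O(\log\kappa+\delta\sqrt\kappa)$. The best published factor that we know for this class is $\kappa$.
- **A matching lower bound for each noise law (Theorem 3).** For every distribution whose covariance has large enough effective rank, some objective attains this factor with additive noise drawn from that distribution.

Thus, up to constants, the worst-case error depends on such a noise distribution only through its variance and $\delta$.

### 1.2 Other Related Works

**Last iterates.** Under the PL condition the last iterate has error $O(L\sigma^2/(\mu^2T))$ (Karimi et al., 2016; Khaled and Richtárik, 2023). Masiha et al. (2026) show that no first-order method improves this on the whole PL class. The analyses of weakly quasi-convex (quasar-convex) problems by Hardt et al. (2018) and Gower et al. (2021) bound the loss of the best or a random iterate. Sharp last-iterate bounds are known for convex objectives (Shamir and Zhang, 2013; Jain et al., 2019; Liu and Zhou, 2024; Kornowski and Shamir, 2026), including under step decay (Ge et al., 2019; Wang et al., 2021). Those arguments need convexity between pairs of iterates, which one-point conditions do not supply.

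**Langevin methods.** Langevin dynamics decreases a free energy (Jordan et al., 1998). Its discretization nearly does (Vempala and Wibisono, 2019), even without a functional inequality (Balasubramanian et al., 2022). Raginsky et al. (2017) use the maximum-entropy property of the Gaussian to bound the loss under a Gibbs measure. In these works the algorithm injects isotropic Gaussian noise, and for exactly that noise Theorem 1 is a short step from their ideas. The new part is the treatment of general gradient noise, with the sharp dependence on its distance from isotropy. Our blocking argument follows Cheng et al. (2020). The auxiliary process that absorbs the errors is in the spirit of Altschuler and Chewi (2024).

**Anisotropic noise.** Chaudhari and Soatto (2018) observed that anisotropic noise makes SGD circulate. A quadratic potential in contact with two temperatures is the Brownian gyrator of Filliger and Reimann (2007). Movilla Miangolarra et al. (2021) extract work from it by modulating the potential periodically from outside. We borrow this mechanism, and build the modulation and the load into one time-independent, quasi-convex objective. Squared differences of square roots of temperatures, as in $\delta^2$, also appear in the maximum-power formula of Curzon and Ahlborn (1975). The reduction of SGD to an ODE for summary statistics is standard (Ben Arous et al., 2022).

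## 2. Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $W_2$ for the quadratic Wasserstein distance, and $a\lesssim b$ for $a\le Cb$. The constants $c,C>0$ are absolute, except in Sections 5.2–5.3 and Appendix B, where they may depend on the parameter $\theta$ below. The gradient noise is $\xi(w,z)=\nabla f(w,z)-\nabla F(w)$.

**Assumption 1.**

1. $f(\cdot,z)$ is $L$-smooth for every $z$, that is, its gradient is $L$-Lipschitz.
2. $\mathrm E\|\xi(w,z)\|^2\le\sigma^2$ for every $w$.

**Assumption 2.** There are $w^*$, $\theta\in(0,2]$ and $\mu>0$ such that, with $F^*=F(w^*)$, every $w$ satisfies

1. $\langle\nabla F(w),w-w^*\rangle\ge\theta(F(w)-F^*)$;
2. $F(w)-F^*\ge\frac\mu2\|w-w^*\|^2$.

**Definition 1 (Anisotropy).** For a covariance matrix $\Sigma\ne0$ with eigenvalues $\sigma_1^2,\dots,\sigma_d^2$, where $\sigma_i\ge0$, let
$$\delta(\Sigma)^2=\frac{\min_a\sum_i(\sigma_i-a)^2}{\sum_i\sigma_i^2}=1-\frac{(\operatorname{tr}\Sigma^{1/2})^2}{d\operatorname{tr}\Sigma}.$$
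We set $\delta(0)=0$.

With $s=\operatorname{tr}\Sigma^{1/2}/\sqrt d$ we have $s^2\le\operatorname{tr}\Sigma$. Writing both Gaussians below as linear images of one standard Gaussian gives
$$W_2^2\big(N(0,\Sigma),\,N(0,\tfrac{s^2}dI)\big)\le\delta(\Sigma)^2\operatorname{tr}\Sigma.\tag{3}$$

**Algorithm 1 (START with last-iterate output and no regularizer).** For $k=1,\dots,K$, run (1) from $w^{(k-1)}$ for $T_k$ steps with step size $\eta_k$, and call the last iterate $w^{(k)}$. Return $w^{(K)}$. The parameters satisfy
$$\eta_k=2^{1-k}\eta_1,\qquad T_k=2^{k-1}T_1,\qquad \eta_1\le\frac\theta{2L},\qquad h:=\eta_kT_k\in\Big[\frac4{\theta\mu},\frac8{\theta\mu}\Big].\tag{4}$$

The total number of iterations is $T=\sum_kT_k\le2T_K$. Hence
$$\frac4{\theta\mu T}\le\eta_K\le\frac{16}{\theta\mu T}.\tag{5}$$

**Remark 1.** Assumption 2 is the condition tested by Yuan et al. (2019). They write $2\mu$ for our $\mu/2$, so their schedule has $h=6/(\theta\mu)$ in our notation. The cap on $\eta_1$ replaces their assumption of bounded gradients.

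## 3. Review: START under One-Point Quasi-Convexity

The following lemma is the argument of Yuan et al. (2019), adapted to Assumption 1. Let $D_0=\|w^{(0)}-w^*\|^2$.

**Lemma 1.** Under Assumptions 1 and 2, Algorithm 1 satisfies
$$\mathrm E\|w^{(k)}-w^*\|^2\le4^{-k}D_0+\frac{4\eta_k\sigma^2}{\theta\mu}.\tag{6}$$
Suppose also that $2^{K-1}\ge\theta\mu D_0/(\eta_1\sigma^2)$. Then the iterates $w_0,\dots,w_{T_K}$ of the last stage satisfy, for $1\le N\le T_K$,
$$\mathrm E\|w_t-w^*\|^2\le\frac{9\eta_K\sigma^2}{\theta\mu},\qquad \frac1N\sum_{t=T_K-N}^{T_K-1}\mathrm E[F(w_t)-F^*]\le\frac{4T_K}N\cdot\frac{\eta_K\sigma^2}\theta.\tag{7}$$

*Proof.* Let $d_t=\mathrm E\|w_t-w^*\|^2$ in a stage with step size $\eta$. Since $\|\nabla F\|^2\le2L(F-F^*)$ and $2L\eta\le\theta$,
$$d_{t+1}\le d_t-\theta\eta\,\mathrm E[F(w_t)-F^*]+\eta^2\sigma^2\le(1-\theta\mu\eta/2)d_t+\eta^2\sigma^2.$$
A full stage therefore multiplies the initial value by at most $e^{-2}<1/4$ and adds at most $2\eta\sigma^2/(\theta\mu)$. Induction gives (6). The first bound in (7) holds at $t=0$ by (6), and the recursion preserves it. For the second bound, sum the first inequality above over the last $N$ steps and use $1/(\theta\mu)\le\eta_KT_K/4$. ∎

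**Remark 2.** By (5) and (7), a random iterate of the last stage has error $O(\sigma^2/(\theta^2\mu T))$. For the last iterate, smoothness and the distance bound give $\kappa$ times this quantity.

## 4. One Stage of SGD for a Smooth Function

This section uses Assumption 1 only. For an integer $b\ge1$ and $s\in[0,\sigma]$, let
$$\Delta(w)=W_2^2\Big(\operatorname{law}\Big(\frac1{\sqrt b}\sum_{i=1}^b\xi(w,z_i)\Big),\ N\big(0,\tfrac{s^2}dI\big)\Big).$$
Both $b$ and $s$ belong to the analysis. The algorithm still uses one example per step.

We first state a continuous-time inequality, proved in Appendix A.

**Lemma 2.** Let $F$ be $L$-smooth and $\tau>0$. Let $B$ be a Brownian motion for some filtration, and let $c_t$ be progressively measurable with $\mathrm E\int_0^u\|c_t\|^2dt<\infty$. Suppose that the adapted process $y$ satisfies
$$dy_t=(-\nabla F(y_t)+c_t)\,dt+\sqrt{2\tau}\,dB_t,\qquad y_0\sim N(w_0,\tfrac\tau LI).$$
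Then
$$\mathrm EF(y_u)\le F(w_0)+\frac{\tau d}2\Big(1+\log\frac{L\,\mathrm E\|y_u-w_0\|^2}{\tau d}\Big)+\frac14\,\mathrm E\int_0^u\|c_t\|^2dt.$$

**Theorem 1.** Suppose that Assumption 1 holds and $b\eta L\le1$. For every starting point $w_0$ and every $N$, the iterates of (1) satisfy
$$\mathrm EF(w_N)-F(w_0)\lesssim\eta\sigma^2\log(2+L\eta N)+L\eta^2\sum_{t=0}^{N-1}\Big(\mathrm E\,\Delta(w_{b\lfloor t/b\rfloor})+b\eta L\sigma^2\Big).$$

**Remark 3.** For isotropic Gaussian noise of variance $\sigma^2$, take $b=1$ and $s=\sigma$, so that $\Delta=0$. Let $\eta=1/(L\sqrt N)$. Applying the theorem from any intermediate iterate shows that, on every smooth function,
$$\mathrm EF(w_N)\le\min_{t\le N}\mathrm EF(w_t)+O\Big(\frac{\sigma^2\log(2N)}{L\sqrt N}\Big).$$
Inequality (2) gives only the non-vanishing gap $\sigma^2/(2L)$.

*Proof.* The idea is to build a Langevin process that follows SGD and to pay, through Lemma 2, for the force that keeps the two together.

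Let $S$ denote the second term of the bound. By continuity we may assume $s>0$. The bound is nondecreasing in $N$, so we may also assume that $N\ge1$ and $\mathrm EF(w_N)\ge\mathrm EF(w_t)$ for all $t\le N$.

*Step 1: a run that ends at its maximum has small gradients.* Put $g_t=\nabla F(w_t)$. Smoothness gives
$$\mathrm EF(w_{i+1})\le\mathrm EF(w_i)-\tfrac\eta2\mathrm E\|g_i\|^2+\tfrac12L\eta^2\sigma^2.$$
Summing from $t$ to $N-1$ yields
$$\sum_{i=t}^{N-1}\mathrm E\|g_i\|^2\le L\eta\sigma^2(N-t).\tag{8}$$
The noise terms are orthogonal, so for $t\le t'$,
$$\mathrm E\|w_{t'}-w_t\|^2\le2\eta^2(t'-t)\Big(\sigma^2+\sum_{i=t}^{t'-1}\mathrm E\|g_i\|^2\Big).\tag{9}$$
Let $J=\lfloor N/b\rfloor$, $a=b\eta$, $x_j=w_{jb}$ and $I_j=\{jb,\dots,jb+b-1\}$. Use (8) and (9) with $t'=N$ and $t=N-1$, $t=Jb$, $t=0$ in turn. Together with smoothness and $aL\le1$, they give
$$\mathrm E\|g_N\|^2\le10L\eta\sigma^2,\qquad L\,\mathrm E\|w_N-x_J\|^2\le4\eta\sigma^2,\qquad L\,\mathrm E\|w_N-w_0\|^2\le2\eta\sigma^2(1+L\eta N)^2.\tag{10}$$
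Applied within the blocks, they give the first bound below. The second follows from the first, (8) and smoothness:
$$\sum_{j<J}\sum_{t\in I_j}\mathrm E\|w_t-x_j\|^2\le4b\eta^2\sigma^2N,\qquad b\sum_{j<J}\mathrm E\|\nabla F(x_j)\|^2\le10L\eta\sigma^2N.\tag{11}$$

*Step 2: coupling the noise.* Let $\tau=\eta s^2/(2d)$, so that $\tau d\le\eta\sigma^2/2$. Conditionally on the earlier blocks, couple $-\eta\sum_{t\in I_j}\xi(x_j,z_t)$ optimally with a vector $\zeta_j\sim N(0,2\tau aI)$. Optimal couplings can be chosen measurably in $x_j$ (Villani, 2009, Corollary 5.22). Then
$$x_{j+1}=x_j-a\nabla F(x_j)+\zeta_j+e_j-r_j,\qquad r_j=\eta\sum_{t\in I_j}\big(\nabla f(w_t,z_t)-\nabla f(x_j,z_t)\big).$$
The coupling errors $e_j$ are martingale differences with $\mathrm E\|e_j\|^2=b\eta^2\,\mathrm E\Delta(x_j)$. With (11), this gives
$$L\sum_{j<J}\mathrm E\|e_j\|^2\le S,\qquad\sum_{j<J}\mathrm E\|r_j\|^2\le4a^2L^2\eta^2\sigma^2N\le4aS.\tag{12}$$

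Fill in independent Brownian bridges to obtain a process $B$ with $\sqrt{2\tau}(B_{(j+1)a}-B_{ja})=\zeta_j$. Use the filtration that reveals $B$ continuously and reveals the examples of block $j$ at time $(j+1)a$. Each $\zeta_j$ is independent of the earlier blocks, so $B$ is a Brownian motion for this filtration.

*Step 3: the auxiliary process.* At time 0, draw $y_0\sim N(w_0,\frac\tau LI)$ independently. For $t\in[ja,(j+1)a)$ let
$$dy_t=\big(-\nabla F(x_j)+Lm_j\big)dt+\sqrt{2\tau}\,dB_t,\qquad m_j=x_j-y_{ja}.$$
With $q=1-aL$ we have $m_{j+1}=qm_j+e_j-r_j$, and therefore
$$m_j=q^jm_0+\sum_{i<j}q^{j-1-i}e_i-\sum_{i<j}q^{j-1-i}r_i.$$
Use orthogonality for the $e_i$. For the $r_i$, use Young's convolution inequality when summing over $j$, and Cauchy–Schwarz at $j=J$. Since $\sum_iq^i\le1/(aL)$, (12) gives
$$\max\Big\{aL^2\sum_{j<J}\mathrm E\|m_j\|^2,\ L\,\mathrm E\|m_J\|^2\Big\}\le3\Big(\tau d+L\sum_j\mathrm E\|e_j\|^2+\frac1a\sum_j\mathrm E\|r_j\|^2\Big)\lesssim\eta\sigma^2+S.\tag{13}$$

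The process $y$ has the form required by Lemma 2, with $c_t=\nabla F(y_t)-\nabla F(x_j)+Lm_j$. Moreover,
$$\|c_t\|\le aL\|\nabla F(x_j)\|+3L\|m_j\|+L\sqrt{2\tau}\,\|B_t-B_{ja}\|.$$
By (11), (13) and $aL^2\eta^2\sigma^2N\le S$,
$$\mathrm E\int_0^{Ja}\|c_t\|^2dt\lesssim a^2L^3\eta^2\sigma^2N+(\eta\sigma^2+S)+aL^2\eta^2\sigma^2N\lesssim\eta\sigma^2+S.$$

*Step 4: returning to SGD.* Write $y=y_{Ja}$ and $M=(1+L\eta N)^2$. By (10) and (13),
$$L\,\mathrm E\|y-w_N\|^2\lesssim\eta\sigma^2+S,\qquad V:=L\,\mathrm E\|y-w_0\|^2\lesssim M\eta\sigma^2+S.$$
Since $\tau d\log\frac V{\tau d}\le\tau d\log M+V/M$, Lemma 2 gives
$$\mathrm EF(y)-F(w_0)\lesssim\eta\sigma^2\log(2+L\eta N)+S.$$
Finally, smoothness gives $F(w_N)\le F(y)+\frac1{2L}\|g_N\|^2+L\|y-w_N\|^2$. The last two terms have expectation $O(\eta\sigma^2+S)$. ∎

## 5. START with Last-Iterate Output

Let $\Sigma$ be the covariance of $\xi(w^*,z)$, and let $\delta=\delta(\Sigma)$.

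### 5.1 Convergence of the Last Iterate

Fix an integer $b$ such that
$$W_2^2\Big(\operatorname{law}\Big(\frac1{\sqrt b}\sum_{i=1}^b\xi(w^*,z_i)\Big),\ N(0,\Sigma)\Big)\le\frac{\sigma^2}\kappa.\tag{14}$$
Such a $b$ exists by the central limit theorem, since the second moments agree.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, that $2^{K-1}\ge\theta\mu D_0/(\eta_1\sigma^2)$, and that $T\ge16\kappa^2(b+\kappa/\theta)/\theta$. Then Algorithm 1 satisfies
$$\mathrm E[F(w^{(K)})-F^*]\lesssim\frac{\sigma^2}{\theta^2\mu T}\big(\log(2\kappa)+\delta\sqrt\kappa\big).$$

**Remark 4.** For Gaussian noise $b=1$, and nothing in the theorem depends on $d$. If $\|\xi(w^*,z)\|\le G$, the distance $W_2$ in (14) is at most $5\sqrt d\,G(1+\log b)/\sqrt b$ (Zhai, 2018). Then $b=\widetilde O(d\kappa G^2/\sigma^2)$ suffices, so the requirement on $T$ is polynomial.

*Proof.* Write $\eta=\eta_K$ and $M=1+\delta\sqrt\kappa$, and take $s$ as in (3). By (5) and the condition on $T$, we have $\eta L(b+\kappa/\theta)\le1/\kappa$.

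Smoothness gives $\mathrm E\|\xi(w,z)-\xi(w^*,z)\|^2\le L^2\|w-w^*\|^2$. The triangle inequality for $W_2$, together with (3), (7) and (14), shows that throughout the last stage
$$\mathrm E\Delta(w_t)+b\eta L\sigma^2\lesssim\delta^2\sigma^2+\frac{\sigma^2}\kappa+\frac{L^2\eta\sigma^2}{\theta\mu}+b\eta L\sigma^2\lesssim\frac{M^2\sigma^2}\kappa.$$

Let $N=\lceil T_K/M\rceil$. Since $T_K\ge2\kappa\ge M$, we have $N\le2T_K/M$. By (7), some deterministic index $t\ge T_K-N$ satisfies $\mathrm E[F(w_t)-F^*]\le4M\eta\sigma^2/\theta$. Apply Theorem 1 to the remaining steps, conditionally on $w_t$:
$$\mathrm E[F(w^{(K)})-F^*]\lesssim\frac{M\eta\sigma^2}\theta+\eta\sigma^2\log(2+Lh)+\frac{L\eta^2T_K}M\cdot\frac{M^2\sigma^2}\kappa.$$
The last term equals $\mu hM\eta\sigma^2\le8M\eta\sigma^2/\theta$. Also $\log(2+Lh)\le\log(2+8\kappa/\theta)\lesssim\log(2\kappa)/\theta$. Now use (5). ∎

### 5.2 A Matching Lower Bound

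**Theorem 3.** For each $\theta\in(0,2]$ there are $c,\kappa_0>0$, and for each $\kappa=L/\mu\ge\kappa_0$ there is $d_0=d_0(\theta,\kappa)$, with the following property. Let $P$ be any distribution on $\mathbb R^d$ with mean zero and covariance $\Sigma$, where
$$\operatorname{tr}\Sigma=\sigma^2>0,\qquad\lambda_{\max}(\Sigma)\le\sigma^2/d_0.$$
Fix a starting point and a schedule (4). For every sufficiently large $K$ there is an $F$ such that $f(w,z)=F(w)+\langle z,w\rangle$ satisfies Assumptions 1 and 2, and
$$\mathrm E[F(w^{(K)})-F^*]\ge c\,\frac{\sigma^2}{\mu T}\big(\log\kappa+\delta(\Sigma)\sqrt\kappa\big).$$

**Remark 5.** The objective satisfies Assumption 2 even with $\theta=2$, so it is also one-point strongly convex and PL. It depends on $K$ only through a rescaling. The theorem also shows that neither the logarithm nor the term containing $\Delta$ can be removed from Theorem 1, since the proof of Theorem 2 would then give a smaller bound. We have not tried to make $d_0$ small.

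We construct the objective in normalized coordinates $X$, in an eigenbasis of $\Sigma$. Let $\hat z=z/\sigma$ and $\varepsilon=e^{-16/\theta}/4<10^{-4}$.

**Definition 2 (Gadget).** A gadget of stiffness $\Lambda\ge1$ consists of a subvector $y$ of $X$ and a function $g(y)$ with the following properties.

1. The vector $y$ consists of blocks $x_j$, each arranged as a matrix with one or two rows, and at most one further coordinate $v$. The blocks carry at most $\varepsilon$ of the variance of $\hat z$.
2. The function $g$ depends only on $v$ and the Gram matrices $x_jx_j^\top$. For any number of columns in the blocks, $g$ is nonnegative and $\Lambda$-smooth, and $g(0)=0$.
3. The number of blocks is bounded in terms of $\theta$ and $\Lambda$. So is the $C^{1,1}$ norm of $g$ on $\|y\|\le1$, as a function of $v$ and the Gram matrices.

Put $g_0(y)=\frac\Lambda2\|y\|^2$, so that $0\le g\le g_0$. Let $\beta$ be smooth and nondecreasing, equal to 0 on $[0,1+\varepsilon]$ and to 1 on $[1+2\varepsilon,\infty)$. With $R=\|X\|^2$ and $\bar y=y/\sqrt R$, define $\Phi(0)=0$ and
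$$\Phi(X)=R\big(\tfrac12+\tilde g\big),\qquad\tilde g=\beta(R)g_0(\bar y)+(1-\beta(R))g(\bar y).$$
Then
$$\Phi\ge R/2,\qquad\langle X,\nabla\Phi\rangle=2\Phi+2R^2\beta'(R)(g_0-g)(\bar y)\ge2\Phi.\tag{15}$$
The gradient of $Rg(\bar y)$ is positively homogeneous of degree one. On the unit sphere it is bounded by $C\Lambda$ and is $C\Lambda$-Lipschitz. It follows that $\Phi$ is $C\Lambda$-smooth.

For $R\ge1+2\varepsilon$, $\Phi$ equals the quadratic $\Phi_0=\frac12\|X\|^2+\frac\Lambda2\|y\|^2$. The noise will keep SGD in this region until late in the last stage.

Let $\mathbf s$ be the list of statistics consisting of $R$, $v$ and the entries of the Gram matrices. The inner product of the gradients of any two statistics is an affine function of $\mathbf s$, and $\Phi$ is a function of $\mathbf s$. Hence
$$\dot{\mathbf s}_i=-\langle\nabla\mathbf s_i,\nabla\Phi\rangle+2\,\mathrm E\,\mathbf s_i(\hat z)\tag{16}$$
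is a closed ODE.

Let $p\ge1-\varepsilon$ be the variance of $\hat z$ outside the blocks, and let $\hat z_j$ be the part of $\hat z$ in block $j$. For $H\ge4$, define an initial state $\mathbf s^H$ by
$$v=0,\qquad x_jx_j^\top=\frac{r_{1+\Lambda}}{1+\Lambda}\mathrm E[\hat z_j\hat z_j^\top],\qquad R-\|y\|^2=r_1p,\qquad\text{where }r_a=\frac{2(1-e^{-2aH})}{1-2e^{-2aH}}\in[2,3].$$

The next four lemmas are proved in Appendix B.

**Lemma 3.** For every gadget there is $H\in[8/\theta,\frac12\log(4/\varepsilon)]$ such that, along the solution of (16) from $\mathbf s^H$, $R$ decreases strictly on $[0,H]$ and $R(H)=1+\varepsilon/2$. If $t_0$ is the time at which $R=1+\varepsilon$, then
$$H-t_0\ge\frac{\varepsilon}{8\max_{[t_0,H]}\Phi}.$$

We call the value of $\Phi$ at time $H$ the *height* of the gadget. With this $H$, set
$$\nu=\frac Hh,\qquad X=\sqrt{\frac{2\nu}{\eta_K\sigma^2}}\;w,\qquad F(w)=\frac{\eta_K\sigma^2}2\,\Phi(X).\tag{17}$$

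**Lemma 4.** Suppose that the function $F$ in (17) is $L$-smooth. If $d_0$ is large in terms of $\theta$ and $\Lambda$, then for all large $K$ the following holds with probability at least $1/2$: the value of $\Phi$ at the output of Algorithm 1 is at least the height minus 1.

**Lemma 5.** If $\ell\ge C$ and $d_0$ is large, there is a gadget of stiffness at most $C\ell$ and height at least $c\log\ell$.

**Lemma 6.** If $\delta\sqrt\ell\ge C$ and $d_0$ is large in terms of $\theta$ and $\ell$, there is a gadget of stiffness at most $C\ell$ and height at least $c\,\delta\sqrt\ell$.

*Proof of Theorem 3.* By (4) and Lemma 3, $\mu\le\nu\le C\mu$. Hence (15) gives Assumption 2 with $w^*=0$ and $F^*=0$. The function $F$ is $C\mu\ell$-smooth, so it is $L$-smooth when $\ell=c'\kappa$ for a small constant $c'$.

Use Lemma 5 if $\delta\sqrt\kappa\le\log\kappa$, and Lemma 6 otherwise. For large $\kappa_0$ the chosen lemma applies, and the height minus 1 is at least $c(\log\kappa+\delta\sqrt\kappa)$. Since $F\ge0$, Lemma 4 gives
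$$\mathrm EF(w^{(K)})\ge c\,\eta_K\sigma^2(\log\kappa+\delta\sqrt\kappa).$$
Now use (5). ∎

### 5.3 The Two Bounds Together

**Corollary 1.** Let $\theta$, $\kappa$, $P$, the starting point and the schedule be as in Theorem 3. For all large $K$,
$$\sup_F\ \mathrm E[F(w^{(K)})-F^*]=\Theta\Big(\frac{\sigma^2}{\mu T}\big(\log\kappa+\delta\sqrt\kappa\big)\Big).$$
The supremum is over $L$-smooth functions satisfying Assumption 2 with $w^*=0$, and the loss is $F(w)+\langle z,w\rangle$.

*Proof.* The conditions on $K$ in Theorem 2 do not depend on $F$ in this family. Combine Theorems 2 and 3. ∎

**Remark 6.** When $P$ is uniform on a data set, this is the worst-case training error. For one pass over $n$ fresh examples, take the largest $K$ with $T\le n$, so that $T>n/3$. The same expression with $n$ in place of $T$ is then the worst-case excess testing error, with Assumption 2 imposed on the population risk. In both cases the last iterate keeps the random-iterate rate up to a factor $O(\log\kappa)$ exactly when $\delta=O(\log\kappa/\sqrt\kappa)$.

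## 6. Conclusion

For small step sizes, the isotropic part of the gradient noise raises the expected loss only logarithmically in the length of a stage. Any further rise is paid for by anisotropy. For stagewise training under one-point quasi-convexity, this determines the worst-case error of the last iterate for every noise law of large effective rank.

Gradient noise in deep networks is usually reported to be far from isotropic. In that regime, our lower bound shows that one-point quasi-convexity and quadratic growth cannot by themselves justify returning the last iterate. We have not determined the exact rate in small dimension, and we have not treated constraints or the regularized form of START.

## A. Proofs of Section 4

### A1. Proof of Lemma 2

We use the following consequence of Girsanov's theorem (Lehec, 2013, Proposition 1). If $B$ is a Brownian motion for a filtration and $\phi$ is progressively measurable, then the law of $B+\int_0^\cdot\phi_t\,dt$ has relative entropy at most $\frac12\mathrm E\int\|\phi_t\|^2dt$ with respect to Wiener measure.

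Suppose first that $e^{-F/\tau}$ is integrable, and let $\pi\propto e^{-F/\tau}$. Since $\nabla F$ is Lipschitz, the equation
$$y_t=y_0-\int_0^t\nabla F(y_r)\,dr+\sqrt{2\tau}\,\omega_t$$
defines $y_u$ as a measurable function of $(y_0,\omega)$. Our process corresponds to $\omega=B+\int_0^\cdot c_t\,dt/\sqrt{2\tau}$. If instead $y_0\sim\pi$ and $\omega$ is an independent Brownian motion, then $y_u\sim\pi$, because $\pi$ is invariant for Langevin dynamics.

Apply the bound above conditionally on $y_0$, and then use the chain rule and data processing. This gives
$$\mathrm{KL}(y_u\,\|\,\pi)\le\mathrm{KL}(y_0\,\|\,\pi)+\frac1{4\tau}\mathrm E\int_0^u\|c_t\|^2dt.$$
In terms of the differential entropy $\mathrm{Ent}$, it reads
$$\mathrm EF(y_u)\le\mathrm EF(y_0)+\tau\big(\mathrm{Ent}(y_u)-\mathrm{Ent}(y_0)\big)+\frac14\mathrm E\int_0^u\|c_t\|^2dt.$$
Smoothness gives $\mathrm EF(y_0)\le F(w_0)+\tau d/2$. Also $\mathrm{Ent}(y_0)=\frac d2\log(2\pi e\tau/L)$. Gaussians maximize entropy for a given second moment, so $\mathrm{Ent}(y_u)\le\frac d2\log(2\pi e\,\mathrm E\|y_u-w_0\|^2/d)$. This proves the claim in the integrable case.

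In general, let $F_n=F+L(\|\cdot\|-n)_+^2$. This function has a Lipschitz gradient and grows quadratically. The same process $y$ solves the equation for $F_n$ with control $c_t+\nabla(F_n-F)(y_t)$. Apply the last displayed inequality to $F_n$ and let $n\to\infty$. Dominated convergence applies because $\mathrm E\sup_{t\le u}\|y_t\|^2<\infty$. ∎

## B. Proofs of Section 5

### B1. Proof of Lemma 3

Along (16), each Gram matrix obeys an equation $\dot\Gamma=-M_t\Gamma-\Gamma M_t+N$, with $M_t$ symmetric and $N\succeq0$. So does the scalar $U=R-\|y\|^2$. All of them therefore remain positive semidefinite, and (15) holds along the solution.

It follows that $\dot R=2-2\langle X,\nabla\Phi\rangle\le2-2R$. Since $2p\le R(0)\le3$, $R$ decreases strictly and reaches $1+\varepsilon/2$ at a time $t(H)\le\frac12\log(4/\varepsilon)$. The crossing is transversal and the vector field is locally Lipschitz, so $t(H)$ is continuous in $H$.

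While $R\ge1+2\varepsilon$ we have $\dot U=2p-2U$, and hence $R\ge U\ge(1-\varepsilon)(1+e^{-2t})$. So $R$ cannot reach $1+2\varepsilon$ before $e^{-2t}\le4\varepsilon$, which gives $t(H)\ge8/\theta$. The map $H\mapsto t(H)$ therefore has a fixed point in the stated interval.

On $[t_0,H]$ we have $0>\dot R=2-4\Phi\ge-4\Phi$, and $R$ falls by $\varepsilon/2$. This gives the last claim. ∎

### B2. Proof of Lemma 4

In stage $K-i$, put $\alpha=2^i\eta_K\nu$. In normalized coordinates the update is
$$X'=X-\alpha\nabla\Phi(X)-\sqrt{2^{i+1}\alpha}\,\hat z,$$
and the stage has $H/\alpha$ steps. For fixed $i$, $\alpha\to0$ as $K\to\infty$.

*Tracking within a stage.* For a quadratic statistic $q$ and bounded $X$,
$$q(X')=q(X)-\alpha\langle\nabla q,\nabla\Phi\rangle+2^{i+1}\alpha\,q(\hat z)-\sqrt{2^{i+1}\alpha}\,\big\langle\nabla q(X-\alpha\nabla\Phi),\hat z\big\rangle+O(\alpha^2).$$
For $v$ the same identity holds without the third term.

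Stop the process when it leaves a fixed bounded set. The fourth terms form a martingale whose variance over the stage is $O(2^iH/d_0)$. By the law of large numbers, the partial sums of the third terms approach their means uniformly as $\alpha\to0$.

Doob's and Grönwall's inequalities now show that the statistics follow (16), with the source term multiplied by $2^i$. They do so to any prescribed accuracy and confidence, provided that the initial error is small, $d_0$ is large, and then $K$ is large. We use this for $\Phi$ on $\{1/2\le R\le4\}$, and for $\Phi_0$ on bounded sets. In both cases, the Lipschitz constant of the ODE is bounded in terms of $\theta$ and $\Lambda$.

*The state at the start of the last stage.* Fix a large even $J$. Let $Y$ be the chain for $\Phi_0$ that starts from 0 at the beginning of stage $K-J$ and uses the same noise as $X$. Its ODE is linear, and solving it gives two facts:

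- $R\ge2^ip$ throughout stage $K-i$, for $1\le i<J$.
- The state at the start of stage $K$ tends to $\mathbf s^H$ as $J\to\infty$, because $\sum_{i\ge1}2^i(1-e^{-2aH})e^{-2aH(i-1)}=r_a$.

By tracking, with probability at least $0.9$, we have $\|Y\|\ge0.9\cdot2^{i/2}$ throughout these stages, and the statistics of $Y$ at the start of stage $K$ are as close to $\mathbf s^H$ as we wish.

Since $\nu\ge\mu$, $F$ satisfies Assumption 2. By (6) and Markov's inequality, for large $K$, $\|X\|\le C2^{J/2}$ at the start of stage $K-J$ with probability at least $0.9$. Also, for large $K$,
$$\|X'-Y'\|\le(1-\alpha)\|X-Y\|+C\Lambda\alpha\,\mathbf 1\{\|X\|^2\le1+2\varepsilon\}.$$
As $H\ge4$, after $J/2$ stages we have $\|X-Y\|\le C\Lambda$.

From then on, as long as $\|X\|^2>1+2\varepsilon$, in stage $K-i$ we have
$$\|X-Y\|\le C\Lambda e^{-4(J/2-i)}\le0.01\cdot2^{i/2},$$
provided that $J$ is large. This gives $\|X\|^2\ge2(0.89)^2>1+2\varepsilon$. By induction, $X$ stays in the quadratic region until stage $K$ begins, and at that time $\|X-Y\|\le C\Lambda e^{-2J}$.

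Choose $J$, then $d_0$, then $K$ sufficiently large. With probability at least $0.8$, the last stage starts as close to $\mathbf s^H$ as tracking requires. The solution from $\mathbf s^H$ has $R\in[1,3]$. Tracking it through the last stage proves the lemma. ∎

### B3. Proof of Lemma 5

We first rewrite (16) in terms of $\bar y$. Let $\nabla\tilde g$ be the gradient in $\bar y$ at fixed $R$, and let
$$\lambda=1/R-\langle\bar y,\nabla\tilde g\rangle.$$
With $a=\langle X,\nabla\Phi\rangle/R$, we have $\dot R=2-2aR$ and
$$\nabla_y\Phi=ay+\sqrt R\,\big(\nabla\tilde g-\langle\bar y,\nabla\tilde g\rangle\bar y\big).$$
Hence, for $\bar v=v/\sqrt R$ and for any Gram entry $q$ evaluated at $\bar y$,
$$\dot{\bar v}=-\partial_{\bar v}\tilde g-\lambda\bar v,\qquad\dot q=-\langle\nabla q,\nabla\tilde g\rangle-2\lambda q+\frac2R\,\mathrm Eq(\hat z).\tag{18}$$

Let $y$ be a single one-row block carrying variance $p_1\in[\varepsilon/2,\varepsilon]$. This is possible when $d_0\ge2/\varepsilon$. With $q=\|\bar y\|^2$, set
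$$g=\frac{p_1}4\log(1+\ell q).$$
This is a gadget of stiffness $C\ell$, and $0\le\langle\bar y,\nabla g\rangle\le p_1/2$.

On $[t_0,H]$ we have $\tilde g=g$ and $\Phi\le C\log\ell$, so $H-t_0\ge c/\log\ell$ by Lemma 3. On this interval (18) gives
$$\dot q\ge-p_1-2q+2p_1/R\ge p_1/2-2q.$$
Thus $q(H)\ge c/\log\ell$. The height is at least $\frac{p_1}4\log(1+c\ell/\log\ell)\ge c\log\ell$. ∎

### B4. Proof of Lemma 6

*Step 1: pairing noisy and quiet directions.* Let $\sigma_1^2\ge\dots\ge\sigma_d^2$ be the variances of the coordinates of $\hat z$. They sum to 1. Pair $i$ with $i'=d+1-i$ for $i\le d/2$, and ignore pairs of zero variance. Define the *contrast* of a pair as $(\sigma_i^2-\sigma_{i'}^2)/(\sigma_i^2+\sigma_{i'}^2)$. Define its *weight* as its variance $\sigma_i^2+\sigma_{i'}^2$ times its squared contrast.

The weight of a pair is at least $(\sigma_i-\sigma_{i'})^2$. If $a$ is a median of the $\sigma_i$, the total weight is therefore at least $\sum_{i\le d}(\sigma_i-a)^2\ge\delta^2$.

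Discard the pairs of contrast below $\delta/2$. Group the others according to the interval $(2^{-j-1},2^{-j}]$ that contains their contrast, and discard the groups of variance below $\delta^2/8$. The discarded weight is at most $\delta^2/4+\delta^2/6<\delta^2/2$. In each remaining group, keep a set of pairs carrying a fraction between $\varepsilon/4$ and $\varepsilon/2$ of its variance. This is possible for large $d_0$, since $\delta^2\ge1/\ell$.

The pairs kept in group $j$ form the columns of a two-row block $x_j$, with the noisier coordinate on top. Then
$$\mathrm E[\hat z_j\hat z_j^\top]=p_j(I+\delta_jZ),\qquad Z=\operatorname{diag}(1,-1),$$
where $\delta_j\in(2^{-j-1},2^{-j}]$, $p_j\ge c/\ell$ and $\sum_j2p_j\le\varepsilon/2$. There are $O(\log\ell)$ blocks. Let $v$ be any unused coordinate.

Put $\bar\delta^2=\sum_jp_j\delta_j^2$ and $\omega_j=\delta_j/\bar\delta$. Then
$$\bar\delta^2\ge\frac{\varepsilon\delta^2}{64},\qquad\sum_jp_j\omega_j^2=1,\qquad\sum_jp_j\omega_j\le1,\qquad\sum_jp_j\delta_j\omega_j=\bar\delta.\tag{19}$$

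*Step 2: one cycle of the engine.* Let $k(\psi)=\sqrt{3-2\sin\psi}$ and
$$A(\psi)=\begin{pmatrix}k(\psi)+\cos\psi&1-\sin\psi\\1-\sin\psi&k(\psi)-\cos\psi\end{pmatrix},\qquad B=\frac{Z+A^{-1}ZA^{-1}}{\operatorname{tr}A}.$$
We have $\det A=1$ and $\frac15I\preceq A\preceq5I$. The identity $A+A^{-1}=(\operatorname{tr}A)I$ gives $AB+BA=2Z$. Differentiating $\log\det A=0$ and $\operatorname{tr}(AZ)=-\operatorname{tr}(A^{-1}Z)=2\cos\psi$ gives
$$\operatorname{tr}(A'A^{-1})=0,\qquad-\tfrac12\operatorname{tr}(A'B)=m(\psi):=\frac{\sin\psi}{\sqrt{3-2\sin\psi}}.\tag{20}$$
Here $|m|\le1$ and $m(\psi)+m(-\psi)\ge2\cdot5^{-3/2}\sin^2\psi$. So the mean $\bar m$ of $m$ over a period exceeds $1/25$. This positive mean force is what lifts the load.

The function $\int_0^\psi(m-\bar m/2)$ initially decreases and tends to infinity. It therefore attains its minimum on $[0,\infty)$ at an interior point. Shift the argument of $A$, $B$ and $m$ so that this point is 0. Then $m(0)=\bar m/2$, and the load
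$$W(\psi)=\int_0^{\max(\psi,0)}\big(m-\bar m/2\big)$$
is nonnegative, has a Lipschitz derivative, and equals $\frac{\bar m}2\psi_++O(1)$.

*Step 3: the gadget.* Let $\rho\in(0,1]$ be a small absolute constant, fixed in Step 5. Put
$$\psi=\sqrt{\rho\ell}\,\bar v,\qquad\psi_*=\tfrac12\sqrt{\rho\ell},\qquad Q_j=\frac\ell{p_j}\bar x_j\bar x_j^\top,\qquad A_j=A(\omega_j\psi).$$
Let $C_1$ be the Lipschitz constant of $m$. Let $\chi\ge0$ be a smooth cutoff, equal to 1 on $[0,21]$ and to 0 on $[22,\infty)$. Define
$$g=\sum_jp_j\Big(\tfrac12\chi(\operatorname{tr}Q_j)\operatorname{tr}(A_jQ_j)+\delta_jW(\omega_j\psi)\Big)+\frac{C_1}2\operatorname{dist}^2(\psi,[0,\psi_*]).$$

The $j$-th bracket is a $C$-smooth function of $(\sqrt{\ell/p_j}\,\bar x_j,\ \omega_j\psi)$, for any number of columns. Since $\sum_jp_j\omega_j^2=1$, the function $g$ is $\Lambda$-smooth with $\Lambda=C\ell\ge\ell$. It is nonnegative and vanishes at 0. The bounds on $p_j$, $\bar\delta$ and the number of blocks give item 3 of Definition 2.

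In Steps 4 and 5, the constants in $O(\cdot)$ and $C$ do not depend on $\rho$, and $\ell$ is large in terms of $\rho$.

*Step 4: an invariant region.* When $\operatorname{tr}Q_j\le20$ for all $j$, (19) shows that the sum in $g$ has $\psi$-derivative bounded by a constant $C_0$. Let
$$\mathcal K=\big\{\operatorname{tr}Q_j\le20\text{ for all }j,\quad\operatorname{dist}(\psi,[0,\psi_*])\le(C_0+1)/C_1\big\}.$$
On $\mathcal K$ we have
$$\|\bar y\|^2\le\tfrac12,\qquad\partial_\psi g=O(1),\qquad g=\tfrac{\bar m}2\bar\delta\,\psi_++O(1).\tag{21}$$
The initial state lies in $\mathcal K$, since there $\psi=0$ and $\operatorname{tr}Q_j\le6$.

At each $R\ge1$, the field (18) is a convex combination of the fields for $g_0$ and for $g$. We check that both point strictly into $\mathcal K$ on its boundary.

For $g_0$, the phase $\psi$ moves toward 0, and $\frac d{dt}\operatorname{tr}Q_j\le-\Lambda\operatorname{tr}Q_j+4\ell$.

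For $g$, we have $\lambda=1/R-\psi\,\partial_\psi g-\sum_jp_j\operatorname{tr}(A_jQ_j)=O(\sqrt\ell)$. Therefore
$$\begin{aligned}\dot Q_j&=-\ell(A_jQ_j+Q_jA_j)+\frac{2\ell}R(I+\delta_jZ)+O(\sqrt\ell),\\ \dot\psi&=-\rho\ell(1-\bar v^2)\,\partial_\psi g+O(\sqrt\ell).\end{aligned}\tag{22}$$
At $\operatorname{tr}Q_j=20$, the derivative of the trace is at most $-8\ell+4\ell+O(\sqrt\ell)<0$. At the two boundary values of $\psi$, the force $-\partial_\psi g$ points inward and has magnitude at least 1.

Thus the solution stays in $\mathcal K$ on $[0,H]$, and it satisfies (22) on $[t_0,H]$.

*Step 5: the load rises.* Let $\mathcal I=[t',H]\subseteq[t_0,H]$ be an interval on which $\psi\le\psi_*$. Define the instantaneous equilibrium and the weighted deviation from it by
$$Q_j^*=\frac1R\big(A_j^{-1}+\delta_jB(\omega_j\psi)\big),\qquad e=\sum_jp_j\omega_j\|Q_j-Q_j^*\|.$$
By (19), (22) and $A_j\succeq I/5$, almost everywhere
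$$\dot e\le-\tfrac25\ell e+C\big(|\dot\psi|+|\dot R|+\sqrt\ell\big).$$
Since $e=O(1)$ and $R$ is monotone,
$$\ell\int_{\mathcal I}e\le C\Big(1+\int_{\mathcal I}|\dot\psi|+\sqrt\ell\,|\mathcal I|\Big).\tag{23}$$

By (20), $-\partial_\psi g=\phi+O(e)$, where
$$\phi=\sum_jp_j\delta_j\omega_j\Big(\frac{m(\omega_j\psi)}R-W'(\omega_j\psi)\Big)+C_1\max(-\psi,0).$$
For $x\ge0$ we have $m(x)-W'(x)=\bar m/2$. For $x<0$ this difference is at least $\bar m/2-C_1|x|$, and the last term of $\phi$ makes up the deficit because $\sum_jp_j\delta_j\omega_j^2\le1$. Finally $|m/R-m|\le\varepsilon\le\bar m/4$. Therefore
$$\phi\ge\bar m\bar\delta/4.$$

Let
$$\mathcal P=\int_{\mathcal I}\rho\ell(1-\bar v^2)\phi,\qquad\mathcal E=\int_{\mathcal I}\big|\dot\psi-\rho\ell(1-\bar v^2)\phi\big|.$$
Since $\phi>0$, we have $\int_{\mathcal I}|\dot\psi|\le\mathcal P+\mathcal E$. By (22) and (23),
$$\mathcal E\le C\rho(1+\mathcal P+\mathcal E)+C\sqrt\ell\,|\mathcal I|.$$
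Fix $\rho$ so that $C\rho\le1/4$. Then $\mathcal E\le(1+\mathcal P)/3+C\sqrt\ell\,|\mathcal I|$. Since $\bar\delta\sqrt\ell$ is large,
$$\psi(H)-\psi(t')\ge\mathcal P-\mathcal E\ge\Big(\frac{\rho\bar m}{12}\ell\bar\delta-C\sqrt\ell\Big)|\mathcal I|-1\ge c\,\ell\bar\delta\,|\mathcal I|-1.\tag{24}$$

*Step 6: the height.* Suppose that $\psi\ge\psi_*$ at some time in $[t_0,H]$. Applying (24) from the last such time, if it precedes $H$, gives $\psi(H)\ge\psi_*-1$.

Otherwise (24) applies on all of $[t_0,H]$. There $\Phi\le C\bar\delta\sqrt\ell$ by (21), so Lemma 3 gives $H-t_0\ge c/(\bar\delta\sqrt\ell)$. Since $\psi(t_0)\ge-C$, we obtain $\psi(H)\ge c\sqrt\ell-C$.

In both cases $\psi(H)\ge c\sqrt\ell$. By (19) and (21), the height is at least $c\,\delta\sqrt\ell$. ∎
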